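# High-Dimensional Differentially Private Quantile Regression: The Cost of Privacy in Coverage Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence interval computed from sensitive data should be short and should cover with the advertised probability. For sparse quantile regression with $N$ observations, Shen, Wang, Wang and Yan (2025) bound the coverage error of a private debiased interval by a quantity of order at least $N^{-1/4}$. We determine, up to logarithmic factors, the smallest error attainable by any private interval of comparable length when the conditional density is Lipschitz. With $p$ covariates and a budget $\epsilon$ polynomially larger than $N^{-1/2}$, the answer is
$$\frac1N+\frac{p^2}{N^2}+\frac{\sqrt p}{N^{3/2}\epsilon}+\frac{p^{5/4}}{N^2\epsilon^{3/2}}$$
whenever $p+\sqrt p/\epsilon\le N^{2/3}$. We also solve the remaining range, where the error eventually saturates at $N^{-2/3}$, and the one-sided problem. Privacy can therefore cost nothing in length and still cost a power of the ambient dimension in coverage accuracy, even with four nonzero coefficients.

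**Keywords:** Differential privacy, quantile regression, coverage error, minimax lower bound, debiased method.

## 1 Introduction

Differential privacy (DP) limits how strongly a published result can depend on one record. Its statistical price is usually measured by estimation error or interval length. In sparse regression, that price depends on the number of covariates only through a logarithm. Much less is known about its effect on the accuracy of a stated confidence level.

Quantile regression makes this question delicate. Debiasing requires a Hessian that is learned from the few observations near the regression surface, and a private procedure cannot react strongly to few observations. Theorem 5 of Shen, Wang, Wang and Yan (2025), henceforth SWWY, states that their private interval has coverage error at most
$$n^{-1/2}+N^{-1/4}+n^{1/3}/(N\epsilon)\tag{1}$$
up to logarithms, where $n\le N$ is the sample size of one machine. This raises three questions:

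- *How far can (1) be improved without materially lengthening the interval?*
- *Does sparsity protect coverage accuracy from the ambient dimension?*
- *If privacy is free at first order, is it also free for coverage accuracy?*

### 1.1 Literature Review

**Coverage accuracy for quantiles.** Hall and Sheather (1988) obtained two-sided error $N^{-2/3}$ for a studentized quantile. Portnoy (2012) extended this, up to a logarithm, to regression in fixed dimension. Horowitz (1998) approached $N^{-1}$ using many derivatives of the density. For a single quantile, order statistics do better (Goldman and Kaplan, 2017). He et al. (2023) gave Berry–Esseen bounds in growing dimension. These results concern particular procedures. Calonico et al. (2022) optimized coverage error within a class of local polynomial intervals.

**High-dimensional inference.** Cai and Guo (2017) found minimax interval lengths in sparse linear regression. Quantile methods include Belloni et al. (2019) and Sun and Xia (2025). Private sparse estimation and inference were developed by Cai, Wang and Zhang (2021) and Cai, Li, Xia and Zhang (2023). The lower bounds in this literature concern risk or length.

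**Bias and dimension under privacy.** Kamath et al. (2023) proved a trade-off between bias, accuracy and privacy for means. Kumar et al. (2026) exhibited a curse of dimensionality in private sparse covariance estimation. Our target is a scalar that remains privately estimable with the usual non-private asymptotic variance.

**Borrowed techniques.** Our lower bound uses sparse mixtures as in Cai and Guo (2017), moment matching (Lepski et al., 1999), and the length identity of Pratt (1961). Its dimension-free part rests on the analyticity of local power functions, an idea found in Shimodaira (2008) and Hirano and Porter (2012). Our upper bound uses peeling (Dwork et al., 2021), stochastic Neumann series (Agarwal et al., 2017), Lipschitz extension (Kasiviswanathan et al., 2013; Narayanan, 2022), hyperbolic truncation (Robins et al., 2008), and nearly positive signed kernels (Lou et al., 2024).

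### 1.2 Our Contributions

1. **A privacy lower bound for coverage.** Theorem 1 applies to every root-$N$ private confidence limit. At the 95% level, it also applies to every private interval whose expected length exceeds the usual one by at most 39%. Its main content is the polynomial dependence on $p$ and $\epsilon$.
2. **A matching procedure.** Theorem 2 attains the bound with the usual asymptotic length. Up to logarithms, its two-sided error never exceeds $N^{-2/3}$. The error is $N^{-1}$ when $\epsilon$ is fixed and $p\le\sqrt N$, a range that contains the dimensions allowed by SWWY.

### 1.3 Paper Organization and Notation

Section 2 defines the problem, Sections 3 and 4 give the two bounds, and Section 5 concludes. Proofs are in Appendices A and B.

**Notation.** Put $L=\log N$, with $N$ sufficiently large throughout. We write $\widetilde O(x)$ for a quantity of absolute value at most $L^Cx$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The standard normal density and distribution function are $\varphi$ and $\Phi$. The Hermite polynomials $\mathrm{He}_1,\mathrm{He}_2,\mathrm{He}_3$ are $y$, $y^2-1$, $y^3-3y$. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_{\max}$ is the largest absolute entry.

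## 2 Preliminaries

### 2.1 Differential Privacy

A mechanism $\mathcal U$ is $(\epsilon,\delta)$-DP if
$$\mathbb P\{\mathcal U(D)\in A\}\le e^\epsilon\,\mathbb P\{\mathcal U(D')\in A\}+\delta$$
for all events $A$ and all datasets $D,D'$ differing in one record. The *sensitivity* of a statistic is its largest change between such datasets. We use the standard Laplace, Gaussian and exponential mechanisms (Dwork and Roth, 2014). As in SWWY, a central machine is trusted.

### 2.2 Quantile Regression Model

We observe $N$ independent copies of $(X,Y)$, where $X=(1,x_1,\dots,x_p)^\top$ and $\mathbb P(Y\le X^\top\beta^*\mid X)=\tau$. The target is $\theta=\beta_1^*$. Let $f(\cdot\mid X)$ be the conditional density of $Y-X^\top\beta^*$, and put
$$\Sigma=\mathbb EXX^\top,\quad H=\mathbb E\{f(0\mid X)XX^\top\},\quad w^*=H^{-1}e_1,\quad \sigma^2=\tau(1-\tau)\,w^{*\top}\Sigma w^*.$$
Fix $\tau,\alpha\in(0,1)$ and any sufficiently large constant $M$.

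**Assumption 1.** $4\le s\le L$, $\ 1\le p\le N^M$, $\ N^{-1/2+1/M}\le\epsilon\le1$, and $N^{-M}\le\delta\le\epsilon$.

**Assumption 2.** $\|X\|_\infty\le M$, $\ \Sigma\succeq\mathbf I/M$, and $\mathbb E\exp\{(v^\top X)^2/M^2\}\le2$ for all unit vectors $v$.

**Assumption 3.** Almost surely, $f(\cdot\mid X)$ is $M$-Lipschitz and $f(0\mid X)\ge1/M$.

**Assumption 4.** $\|\beta^*\|\le M$, and $\beta^*$ and $w^*$ each have at most $s$ nonzero entries.

Let $\mathcal P$ be the class of laws satisfying Assumptions 2–4. These are versions of the design, density and sparsity conditions of SWWY, with one logarithmic bound for both sparsities. Assumption 3 implies $f\le\sqrt M$. Privacy is required for all datasets with $\|X_i\|_\infty\le M$.

### 2.3 Minimax Coverage Error

Reporting either $\mathbb R$ or $\varnothing$ at random gives exact coverage, so length must be restricted. Let $z=\Phi^{-1}(1-\alpha/2)$, and let $0<z_1<1<z_2$ solve
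$$z_1\varphi(z_1)=z_2\varphi(z_2),\qquad 2\{\Phi(z_2)-\Phi(z_1)\}=1-\alpha.$$
Put $\lambda_\alpha=(z_2-z_1)/z>1$. For example, $\lambda_{0.05}\approx1.398$. Fix $\lambda\in(1,\lambda_\alpha)$ and any $\lambda'>1+|\Phi^{-1}(1-\alpha)|$. We consider two classes of $(\epsilon,\delta)$-DP procedures:

- $\mathcal C_1$ consists of the half-lines $\mathrm{CI}=[\underline\theta,\infty)$ with $\mathbb E_P|\underline\theta-\theta|\le\lambda'\sigma/\sqrt N$ for all $P\in\mathcal P$.
- $\mathcal C_2$ consists of the intervals with $\mathbb E_P|\mathrm{CI}|\le2\lambda z\sigma/\sqrt N$ for all $P\in\mathcal P$.

The minimax coverage errors are
$$\mathcal E_k=\inf_{\mathrm{CI}\in\mathcal C_k}\ \sup_{P\in\mathcal P}\big|\mathbb P_P(\theta\in\mathrm{CI})-(1-\alpha)\big|,\qquad k=1,2.$$
As in (1), overcoverage counts as error. The rates are expressed through
$$q_1=\min\Big\{N^{2/3},\ p\vee\frac{\sqrt p}{\epsilon}\Big\},\qquad q_2=\min\Big\{q_1,\ p\vee\frac{p}{\epsilon\sqrt{q_1}}\Big\},\qquad \rho_i=\frac1{\sqrt N}\vee\frac{q_i}N.\tag{2}$$
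Note that $N^{-1/2}\le\rho_2\le\rho_1\le N^{-1/3}$.

## 3 Lower Bounds for Differentially Private Inference

The following theorem allows arbitrary private functions of the pooled data. It therefore covers any number of machines and any amount of communication.

**Theorem 1.** *Under Assumption 1, for all sufficiently large $N$,*
$$\mathcal E_1\ge L^{-11}\rho_1,\qquad \mathcal E_2\ge L^{-11}\rho_1\rho_2.$$

Informally, the construction tilts the conditional density by an amount $b$ on a band of width $b$, in the direction of one unknown covariate. Together with a coefficient $N^{-1/2}$ on that covariate, the tilt moves $\theta$ by about $b$ standard errors. Only about $q=Nb$ observations see it. Averaging over the $p$ possible covariates reduces their evidence to $b\sqrt{q/p}$. Privacy limits the response to that evidence by a further factor $\min(1,\epsilon\sqrt q)$. When $q\ll q_1$, no procedure can compensate for the move.

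A two-sided interval reacts only at second order, so it calls for two tilts. Under privacy, the hardest pair can have different widths, $q_1/N$ and $q_2/N$.

**Remark 1.** The hard laws have $\Sigma=\mathbf I$ and at most four nonzero coefficients. Their Hessian is the identity outside a $4\times4$ block. Requiring every row of $H^{-1}$ to be sparse, as SWWY do, does not help.

## 4 Differentially Private Inference with Optimal Coverage

Put $T=\lceil L^2\rceil$ and $n_0=\lfloor N/L^4\rfloor$. We reserve $O(L^3)$ disjoint batches of size $n_0$, leaving a main sample of size $N_1=(1-o(1))N$. On a batch, define
$$\widehat G(\beta)=\frac1{n_0}\sum_iX_i\{\mathbb I(Y_i\le X_i^\top\beta)-\tau\},\qquad \widehat H_h=\frac1{2n_0h}\sum_i\mathbb I(|Y_i-X_i^\top\widehat\beta|\le h)X_iX_i^\top,$$
where $\widehat\beta$ is the pilot defined below. The second quantity is the pseudo covariance matrix of SWWY with a uniform kernel. Each evaluation uses a fresh batch. The step size $\gamma$ is a small constant.

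### 4.1 Private Pilot Estimation

Let $s_0$ be a large constant multiple of $s$, capped at $p+1$. The operator $\mathsf{Peel}$ selects $s_0$ coordinates successively by the exponential mechanism, with absolute value as the score. It releases their values by the Laplace mechanism, clips them to $[-L,L]$, and sets the others to zero. Each of the $2s_0$ private operations spends $\epsilon/(2s_0)$.

Starting from zero, run $T$ steps of each recursion in turn:
$$\beta\leftarrow\mathsf{Peel}\{\beta-\gamma\widehat G(\beta)\},\qquad w\leftarrow\mathsf{Peel}\{w-\gamma(\widehat H_{N^{-1/4}}w-e_1)\}.$$
Call the outputs $\widehat\beta$ and $\widehat w$, and put $W=\widehat w^\top X\{\tau-\mathbb I(Y\le X^\top\widehat\beta)\}$. Let $\widehat\sigma^2$ be the Laplace release of a batch mean of $W^2$, clipped to $[L^{-2},L^2]$. Set $\widehat s=\widehat\sigma/\sqrt{N_1}$ and $\nu=\operatorname{Var}(W\mid\widehat\beta,\widehat w)/\widehat\sigma^2-1$.

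**Lemma 1.** *Uniformly over $\mathcal P$, there is an event of overwhelming probability on which*
$$\|\widehat\beta-\beta^*\|=\widetilde O(N^{-1/2}),\quad\|\widehat w-w^*\|=\widetilde O(N^{-1/4}),\quad\nu=\widetilde O(N^{-1/2}),\quad\widehat\sigma=\sigma+o(1).$$
*The integral of $\nu$ over this event is $\widetilde O(N^{-1})$.*

We call the pilots *good* on this event.

### 4.2 Bias Estimation with Small Sensitivity

Condition on the pilots and write $G=\mathbb E\widehat G(\widehat\beta)$. Let $\overline W$ be the main-sample mean of $W$. The debiased estimator $\widehat\beta_1+\overline W$ has standardized bias
$$B=(\widehat\beta_1-\widehat w^\top G-\theta)/\widehat s.$$

**Lemma 2.** *There is $\Lambda=L^C\ge L^{10}$ with the following property. Consider either of two cases.*

- *Dense: $N^{-1/2}\vee(L^7p/N)\le h\le N^{-1/4}$, with $a=N^{-1/4}+\sqrt{p/(Nh)}$ and $d=N^{-1/2}+\sqrt p/(Nh)$.*
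- *Sparse: $h=N^{-1/3}$, with $a=N^{-1/4}$ and $d=N^{-1/2}$.*

*There is a statistic $\widehat B$ of the pilots and $T+1$ batches such that, for all pilot values, $|\widehat B|\le\Lambda a$ and $\widehat B$ has sensitivity at most $\Lambda d$. For good pilots, $B=\widetilde O(N^{-1/4})$ and $\mathbb E\widehat B=B+\widetilde O(h)$.*

### 4.3 DP Confidence Intervals via Calibrated Noise

Subtracting $\widehat B$ would add an uncontrolled fluctuation. We instead let the bias estimates enter the *density* of the added noise linearly, so that only their expectations affect coverage.

**Algorithm 1: Private calibrated confidence interval.**

1. Compute the pilots. Put $J=\lfloor\log_2(\rho_1/\rho_2)\rfloor$ and $h_l=\Lambda^62^{-l}\rho_1$.
2. For $0\le l\le J$, compute three independent copies $\widehat B_l,\widehat B_l',\widehat B_l''$ of the dense statistic at bandwidth $h_l$. If $q_1=N^{2/3}$, use the sparse statistic at $l=0$ instead.
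3. Form
$$\widehat V=\sum_{l,l'\ge1,\ l+l'\le J}(\widehat B_l-\widehat B_{l-1})(\widehat B'_{l'}-\widehat B'_{l'-1}),$$
$$c_1=-\widehat B_0,\qquad c_2=\tfrac12(\widehat B_0\widehat B_0'-\widehat V),\qquad c_3=-\tfrac16\widehat B_0\widehat B_0'\widehat B_0''.$$
4. Draw $Z\sim\mathcal N(0,1)$. Independently, draw $\Xi$ with density proportional to
$$\varphi(y)\Big\{1+\sum_{j=1}^3c_jL^j\,\mathrm{He}_j(y)\Big\}\mathbb I(|y|\le L).\tag{3}$$
5. Release $\widetilde\theta=\widehat\beta_1+\overline W+\widehat s(Z+\Xi)/L$ and $\widetilde s=\widehat s\sqrt{1+2L^{-2}}$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-DP for all sufficiently large $N$. Uniformly over $\mathcal P$, both $\mathbb E\widetilde s$ and $\mathbb E|\widetilde\theta-\theta|$ are at most $(1+o(1))\sigma/\sqrt N$, and*
$$\sup_y\big|\mathbb P(\widetilde\theta-\theta\le y\widetilde s)-\Phi(y)\big|=\widetilde O(\rho_1),$$
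$$\sup_{y\ge0}\big|\mathbb P(|\widetilde\theta-\theta|\le y\widetilde s)-\{2\Phi(y)-1\}\big|=\widetilde O(\rho_1\rho_2).$$

The half-line with endpoint $\widetilde\theta-\Phi^{-1}(1-\alpha)\widetilde s$ thus belongs to $\mathcal C_1$, and $\widetilde\theta\pm z\widetilde s$ belongs to $\mathcal C_2$. Combining the two theorems gives the minimax rates.

**Corollary 1.** *Up to logarithmic factors, $\mathcal E_1\asymp\rho_1$ and $\mathcal E_2\asymp\rho_1\rho_2$. In particular, if $p+\sqrt p/\epsilon\le N^{2/3}$, then up to such factors*
$$\mathcal E_1\asymp\frac1{\sqrt N}+\frac pN+\frac{\sqrt p}{N\epsilon},\qquad \mathcal E_2\asymp\frac1N+\underbrace{\frac{p^2}{N^2}}_{\text{dimension}}+\underbrace{\frac{\sqrt p}{N^{3/2}\epsilon}+\frac{p^{5/4}}{N^2\epsilon^{3/2}}}_{\text{privacy}}.$$

The explicit form follows because $q_2=p\vee p^{3/4}\epsilon^{-1/2}$ in this range. Some cases are listed below.

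| Regime | $\mathcal E_1$ | $\mathcal E_2$ |
|---|---|---|
| $p\le\sqrt N,\ \epsilon\ge\sqrt{p/N}$ | $N^{-1/2}$ | $N^{-1}$ |
| $p=N^{2/5},\ \epsilon=N^{-9/20}$ | $N^{-7/20}$ | $N^{-33/40}$ |
| $\sqrt N\le p\le N^{2/3},\ \epsilon\ge p^{-1/2}$ | $p/N$ | $p^2/N^2$ |
| $p\ge N^{2/3}$ | $N^{-1/3}$ | $N^{-2/3}$ |

The second row lies in the dimension range of SWWY. There, the familiar privacy cost $s\log p/(N\epsilon)$ is $o(N^{-1/2})$, yet privacy increases both coverage errors polynomially. The row also shows that $\mathcal E_2$ can be polynomially smaller than $\mathcal E_1^2$.

**Remark 2.** Lemma 2 uses a Lipschitz extension evaluated on the trusted machine. We make no claim about its running time or communication cost.

## 5 Conclusion and Future Work

Up to logarithms, the bound (1) can be replaced by $\rho_1\rho_2$ and by nothing smaller for intervals of comparable length. Neither sparsity nor a vanishing first-order privacy cost prevents polynomial dependence on $p$ and $\epsilon$. The exact logarithmic factors, polynomially growing sparsity, and efficient implementation at small budgets remain open.

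## Appendix A: Proof of Theorem 1

Fix $k\in\{1,2\}$. Suppose that, along a subsequence, procedures in $\mathcal C_k$ have worst-case coverage error $\mathsf e<L^{-11}\prod_{i\le k}\rho_i$. We pass to further subsequences freely. Constants in this appendix may depend on the sequence of procedures.

### A.1 The Power Function Has a Nonzero Derivative

Fix a Lipschitz density $f_0$ that equals 1 near zero and has $\int_{-\infty}^0f_0=\tau$. Choose a bounded Lipschitz function $g$, vanishing near zero, with
$$\int_{-\infty}^0gf_0=-1,\qquad\int_0^\infty gf_0=1.$$
By approximating a step function, we can make $I_g=\int g^2f_0$ arbitrarily close to $1/\{\tau(1-\tau)\}$. Put $\ell=2\lambda z\sqrt{\tau(1-\tau)}$ and choose $g$ so that
$$\ell\sqrt{I_g}<2(z_2-z_1).\tag{4}$$

Under $P_a$, let $x_1,\dots,x_p$ be independent uniform signs, and let $Y$ have conditional density $f_0(y)\{1+ax_1g(y)/\sqrt N\}$. For bounded $a$, this law lies in $\mathcal P$, with $\theta=a/\sqrt N$ and $H=\mathbf I$. The family is locally asymptotically normal with information $I_g$. The covariates $x_2,\dots,x_p$ act only as randomization.

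**Lemma 3.** *Along a subsequence there are bounded $u=u_N$ and a constant $c>0$ such that $\pi_N(a)=\mathbb P_a(u/\sqrt N\in\mathrm{CI})$ satisfies $|\pi_N^{(k)}(u)|\ge c$.*

*Proof.* For any $u$, the function $\pi_N$ is a polynomial, and Cauchy–Schwarz bounds it by $e^{I_g|a|^2/2}$ on $\mathbb C$. By Montel's theorem, subsequences converge locally uniformly together with all derivatives.

*Case $k=1$.* The sequence $\sqrt N\underline\theta$ is tight under $P_0$. Along a subsequence, it converges jointly with the normalized score to a pair $(Q,S)$. Le Cam's third lemma gives
$$\pi_N(a)\to\pi(a,u)=\mathbb E\big[\mathbb I(Q\le u)\,e^{aS-a^2I_g/2}\big]$$
at every continuity point $u$ of the law of $Q$. At these points, $\pi(u,u)=1-\alpha$.

Suppose $\partial_a\pi(u,u)=0$ at all of them. For continuity points $u<u'$ in a bounded set,
$$\pi(u',u')-\pi(u',u)=\pi(u,u)-\pi(u',u)=O\{(u'-u)^2\}.$$
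Hence $\mathbb P(u<Q\le u',|S|\le R)=O\{(u'-u)^2\}$ for each $R$. Summing over finer and finer partitions gives $\mathbb P(|Q|\le R,|S|\le R)=0$ for every $R$, which is impossible.

*Case $k=2$.* Fix an integer $R\ge2$. Integrate the length constraint over $|a|\le R^2$ and apply Fubini's theorem. This gives $u=u_N$ with $|u|\le R^2-R$ and
$$\int_{-R}^R\pi_N(u+v)\,dv\le\ell R/(R-1).$$
A pointwise limit of power functions is a power function in the Gaussian limit experiment (van der Vaart, 1998, Theorem 15.1). So, along a subsequence,
$$\pi_N(u+v)\to\int\psi_R(y)\,\varphi(y-\sqrt{I_g}\,v)\,dy,$$
where $0\le\psi_R\le1$ and $\int\psi_R\varphi=1-\alpha$.

Suppose the limiting second derivative vanishes for every $R$, so that $\int\psi_R\mathrm{He}_2\varphi=0$. The function $\psi_*=\mathbb I(z_1\le|y|\le z_2)$ satisfies the same two constraints. Choose $A(y)=(A_0+A_1y^2)\varphi(y)$ with $A(z_1)=A(z_2)=1$. By convexity of the exponential, $A\ge1$ exactly where $\psi_*=1$.

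Put $m_R(y)=\Phi(y+R\sqrt{I_g})-\Phi(y-R\sqrt{I_g})$, which increases to 1. Then
$$\frac{R}{R-1}\,\ell\sqrt{I_g}\ \ge\int\psi_Rm_R\ \ge\int\psi_*A-\int(A-m_R)_+\ \longrightarrow\ \int\psi_*=2(z_2-z_1).$$
This contradicts (4). ∎

Fix this $u$. Let $\phi(D)$ be the probability that $u/\sqrt N\in\mathrm{CI}$ given the dataset $D$. By privacy, $\phi$ has sensitivity at most $e^\epsilon-1+\delta\le3\epsilon$.

### A.2 The Hard Laws

Put $b_i=\rho_i/L$ and $n_i=Nb_i$. Let $r$ be the number of indices $i\le k$ with $b_i\ge N^{-1/2}$. We may take $r$ constant along the subsequence. For $i\le r$ we have $n_i=q_i/L$. If $r\ge1$, then (2) and Assumption 1 force $p\to\infty$.

For $i\le r$, independently draw a uniform sign $\xi_i$ and a uniform index $j_i$. The indices range over disjoint subsets of $\{2,\dots,p\}$, each of size $\lfloor(p-1)/2\rfloor$. Define
$$U=\sum_{i\le r}x_{j_i},\qquad V=\sum_{i\le r}b_i\xi_ix_{j_i},\qquad K=\lceil L\rceil,\qquad\omega=2\pi K^2,\qquad\kappa=\frac1{\sqrt N\,\omega^2}.$$
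Let $\chi$ be a fixed smooth function equal to 1 on $[-3,3]$ and supported in $[-4,4]$. Writing $\bar y=\sqrt Ny-ux_1$, set
$$\Psi_x(y)=\frac{x_1}{\sqrt N}\Big\{\kappa\chi(\bar y)\cos(\omega\bar y)+\sum_{i\le r}b_i\xi_ix_{j_i}\,\bar y\,\chi\Big(\frac{\bar y}{\sqrt Nb_i}\Big)\Big\},$$
$$\mu(x)=\{t+ax_1+U+x_1V(t+U)\}/\sqrt N.$$
We call the first term of $\Psi_x$ the *oscillation* and the others the *tilts*. Tilt $i$ is supported in *band $i$*, the set $|y-ux_1/\sqrt N|\le4b_i$.

Keep the sign design, and give $Y$ the conditional density
$$f_0(y)\{1+\mu(x)g(y)\}+\Psi_x'(y).\tag{5}$$
For $t\in[0,1]$ and bounded real $a$, this is a density. It is $M$-Lipschitz because $\Psi_x''$ is bounded by an absolute constant. Near zero, its distribution function is $\tau+y-\mu(x)+\Psi_x(y)$.

At $\bar y=t+U$, every cutoff equals 1, and $\cos(\omega\bar y)=\cos\omega t$ because $U$ is an integer. Therefore, if
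$$a=u+\kappa\cos\omega t,\tag{6}$$
the conditional $\tau$-quantile is exactly $(t+ux_1+U)/\sqrt N$. The density there is $1+x_1(V-\kappa\omega\sin\omega t)$. So $\beta^*$ and $H-\mathbf I$ are supported on $\{0,1,j_1,\dots,j_r\}$. Thus (6) gives a law in $\mathcal P$ with $\theta=u/\sqrt N$.

Let $\mathcal L$ be the sample likelihood ratio of (5) against $P_0$. It is a product of $N$ factors $1+\mu g+\Psi'$. Put
$$\mathcal D=\mathbb E_{j,\xi}\Big[\mathcal L\prod_{i\le r}\frac{\xi_i}{b_i}\Big],\qquad F(t,a)=\mathbb E_0[\phi\mathcal D].$$
The function $F$ is a polynomial in $(t,a)$. Under (6),
$$\big|F(t,a)-(1-\alpha)\mathbb I(r=0)\big|\le\mathsf e\Big/\prod_{i\le r}b_i.\tag{7}$$

### A.3 Privacy Hides the Tilts

**Lemma 4.** *Uniformly over $t\in[0,1/K]$ and complex $a$ with $|a-u|\le1$, we have $F(t,a)=\pi_N^{(r)}(a)+o(1)$.*

*Proof.* Norms in this proof are in $L^2(P_0)$. Let $\mathcal F_0$ be generated by $(Y,x_1)$ for all observations. For $1\le l\le r$, let $\mathcal F_l$ also contain all covariates of the observations outside band $l$. Let $\mathcal F_{r+1}$ contain all the data. These $\sigma$-fields increase, since $b_2\le b_1$. Put $\mathcal D_l=\mathbb E_0(\mathcal D\mid\mathcal F_l)$ and $v=\sum_{i\le r}b_i\xi_i$.

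*Step 1: the main term.* Expanding,
$$\sqrt N\mu=t+(a+v)x_1+U+tx_1V+\mathbb I(r=2)\,v\,x_1x_{j_1}x_{j_2}.\tag{8}$$
Conditioning $\mathcal L$ on $\mathcal F_0$ deletes the tilts and the last three terms of (8).

Let $\Omega_0$ be $N$ times the squared norm of the oscillation's derivative. Then $\Omega_0\le C\sqrt N\kappa^2\omega^2=o(1)$. The squared norms of $\mathbb E_0(\mathcal L\mid\mathcal F_0)$ and of the likelihood ratio of $P_{a+v}$, and their inner product, all equal $e^{I_g|a+v|^2}+o(1)$. Their distance is therefore $o(1)$, uniformly for bounded complex $a+v$.

The signed average over $\xi$ is an $r$-th divided difference in $a$, so it is an average of $r$-th derivatives at points $a+o(1)$. Cauchy's estimate gives $\mathbb E_0\phi\mathcal D_0=\pi_N^{(r)}(a)+o(1)$. This settles the case $r=0$.

*Step 2: second moments.* Fix $l\ge1$. Since $g$ vanishes on the bands, conditioning $\mathcal L$ on $\mathcal F_l$ just deletes the tilts inside band $l$. Nothing is deleted when $l=r+1$. In particular, tilt $i$ disappears when $i\ge l$.

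Take independent labels $(j,\xi)$ and $(j',\xi')$, and let $A=\{i:j_i=j_i'\}$. Distinct products of signs are orthogonal. So the two conditioned likelihoods have inner product $(1+\Gamma_A/N)^N$, where
$$\Gamma_A=I_g\Big[t^2+(a+v)(\bar a+v')+|A|+t^2\sum_{i\in A}b_i^2\xi_i\xi_i'+\mathbb I(|A|=2)\,vv'\Big]+\Omega_0+\sum_{i\in A,\,i<l}\Omega_i\xi_i\xi_i'.$$
Here $0\le\Omega_i\le Cn_ib_i^2$, because the derivative of tilt $i$ is $O(b_i)$ on a band of probability $8b_i$.

Let $T_A$ be the expectation of $(1+\Gamma_A/N)^N\prod_i(\xi_i\xi_i'/b_i^2)$ over the signs. It equals $\prod_ib_i^{-2}$ times the average over $[-1,1]^{2r}$ of the mixed derivative of $(1+\Gamma_A/N)^N$ in all $2r$ sign variables.

Apply Cauchy's estimate in $\xi_i$ and $\xi_i'$, with radius $1/(b_i\sqrt{n_i})$ if $i\in A$ and $i<l$, and radius $1/b_i$ otherwise. These radii are at least 1, since $Nb_i^3\le1$. On the resulting polydiscs, $\Gamma_A=O(1)$. Hence
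$$|T_A|\le C\prod_{i\in A,\,i<l}n_i.$$
Each set $A$ has probability at most $Cp^{-|A|}$. Also $T_\varnothing=\|\mathcal D_0\|^2$, so $\|\mathcal D_l-\mathcal D_0\|^2=\mathbb E(T_A-T_\varnothing)$. For the indices up to $r+1$, we obtain
$$\|\mathcal D_1-\mathcal D_0\|^2\le\frac Cp,\qquad\|\mathcal D_2-\mathcal D_0\|^2\le\frac{Cn_1}p,\qquad\|\mathcal D_3-\mathcal D_0\|^2\le\frac{Cn_1}p+\frac{Cn_1n_2}{p^2}.$$

*Step 3: privacy.* Given $\mathcal F_l$, the unrevealed covariate vectors are independent, and their expected number is $8n_l$. The Efron–Stein inequality gives
$$\|\phi-\mathbb E_0(\phi\mid\mathcal F_l)\|\le\eta_l:=\min(1,6\epsilon\sqrt{n_l}),\qquad1\le l\le r.$$
The increment $\mathcal D_{l+1}-\mathcal D_l$ is orthogonal to $\mathcal F_l$-measurable functions, and its norm is at most $\|\mathcal D_{l+1}-\mathcal D_0\|$. Using $\eta_2\le\eta_1$,
$$|\mathbb E_0\phi(\mathcal D-\mathcal D_0)|\le C\Big\{\frac1{\sqrt p}+\eta_1\sqrt{\frac{n_1}p}+\mathbb I(r=2)\,\eta_2\frac{\sqrt{n_1n_2}}p\Big\}.$$
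Either $q_1\le p$ or $q_1\le\sqrt p/\epsilon$, so the second term is $O(L^{-1/2})$. If $q_2\le p$, the third term is at most the second. Otherwise $q_2\le p/(\epsilon\sqrt{q_1})$, and the third term is $O(L^{-3/2})$. ∎

### A.4 Completion of the Proof

Let $m$ be the sum of $K$ independent uniform variables on $\{0,1,2,3\}$, and put $t=m/(4K^2)$. Then $t\in[0,1/K]$ and $\cos\omega t=\cos(\pi m/2)$. Any $K-1$ of the summands are jointly independent of $m\bmod4$. So the moments of $t$ of order below $K$ are unchanged by conditioning on $m\bmod4$.

For $|a-u|\le1$, Cauchy–Schwarz bounds $F(\cdot,a)$ by $CN$ on the unit disc. Its Taylor remainder after degree $K-1$ is thus $O(NK^{-K})$ on $[0,1/K]$, which is negligible.

Put $\overline F(a)=\mathbb EF(t,a)$. Averaging (7) conditionally on $m\bmod4$ shows that $\overline F$ obeys the bound (7), up to a negligible term, at each of $u-\kappa$, $u$ and $u+\kappa$.

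Take the finite difference of order $k-r$ with step $\kappa$ on these points. When $r=0$, this removes the constant $1-\alpha$. By Lemma 4, Cauchy's estimate and the mean value theorem, the difference equals $\kappa^{k-r}\{\pi_N^{(k)}(u)+o(1)\}$. Lemma 3 now gives
$$\mathsf e\ge c\,\kappa^{k-r}\prod_{i\le r}b_i\ge c'L^{-5k}\prod_{i\le k}\rho_i,$$
because $\kappa\asymp N^{-1/2}L^{-4}$ and $\rho_i<LN^{-1/2}$ for $r<i\le k$. This contradicts the assumed bound on $\mathsf e$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 1

For $\Delta=\beta-\beta^*$, the population gradient is $\overline H\Delta$, where
$$\overline H=\mathbb E\Big[XX^\top\int_0^1f(tX^\top\Delta\mid X)\,dt\Big].$$
The integral lies between $c/(1+|X^\top\Delta|)$ and $\sqrt M$. Cauchy–Schwarz and Assumption 2 give $c\mathbf I\preceq\overline H\preceq C\mathbf I$ for $\|\Delta\|\le M$. So, for small $\gamma$, both population updates contract toward their targets by a fixed factor.

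The Lipschitz condition also gives, for $\Delta=\widehat\beta-\beta^*$ and $H_h=\mathbb E\widehat H_h$,
$$\|G-H\Delta\|\le C\|\Delta\|^2,\qquad\|H_h-H\|\le C(h+\|\Delta\|).\tag{9}$$
On a fresh batch and for $h\ge N^{-1/2}$, Bernstein's inequality gives w.o.p.
$$\|\widehat G-\mathbb E\widehat G\|_\infty=\widetilde O(N^{-1/2}),\qquad\|\widehat H_h-H_h\|_{\max}=\widetilde O\{(Nh)^{-1/2}\}.\tag{10}$$

Consider one step with target $v^*$ and population update $\bar v$. Let $\eta$ bound the coordinatewise update error, the selection error and the Laplace noise. All iterates have $\ell_1$ norm $\widetilde O(1)$, so the two updates have coordinatewise sensitivities $\widetilde O(N^{-1})$ and $\widetilde O(N^{-3/4})$. Since $\epsilon\ge N^{-1/2}$, w.o.p. we can take $\eta=\widetilde O(N^{-1/2})$ in the first recursion, and then $\eta=\widetilde O(N^{-1/4})$ in the second.

Suppose some coordinate is discarded. At least $s_0-s$ selected coordinates lie outside the support of $v^*$. Hence every discarded entry of $\bar v$ has absolute value at most $\|\bar v-v^*\|/\sqrt{s_0-s}+3\eta$. The new error is therefore at most
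$$\big\{1+\sqrt{s/(s_0-s)}\big\}\|\bar v-v^*\|+5\sqrt{s_0}\,\eta.$$
If nothing is discarded, the factor in braces can be replaced by 1. For large $s_0/s$, the contraction survives, and $T$ steps give the first two claims.

It follows that $\operatorname{Var}W=\sigma^2+o(1)\asymp1$ and $(\mathbb EW)^2=\widetilde O(N^{-1})$. Before clipping, $\widehat\sigma^2=\operatorname{Var}W+E$. Here $\mathbb EE$ and $\mathbb EE^2$ are $\widetilde O(N^{-1})$, and $E=\widetilde O(N^{-1/2})$ w.o.p. On that event, $\nu=-E/\operatorname{Var}W+O(E^2)$. This proves the remaining claims. ∎

### B.2 Proof of Lemma 2

Condition on good pilots. By (9), $\|G\|=\widetilde O(N^{-1/2})$ and
$$B=(w^*-\widehat w)^\top G/\widehat s+\widetilde O(N^{-1/2})=\widetilde O(N^{-1/4}).\tag{11}$$
Let $\widehat H_1,\dots,\widehat H_T$ be independent copies of $\widehat H_h$. Let $\widehat G=\widehat G(\widehat\beta)$ come from one more batch. With $\mathcal S_\zeta$ denoting coordinatewise soft thresholding, define
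$$w_0=\widehat w,\qquad w_t=\mathcal S_\zeta\{w_{t-1}-\gamma(\widehat H_tw_{t-1}-e_1)\},\qquad Q=(w_T-\widehat w)^\top\widehat G/\widehat s.$$
Take $\zeta=0$ in the dense case. In the sparse case, take $\zeta=L^{C_0}N^{-1/3}$ with $C_0$ large. Conditionally on $w_T$, sub-Gaussian concentration gives
$$Q=\widetilde O(\|w_T-\widehat w\|)\quad\text{w.o.p.}\tag{12}$$
A superscript $I$ means that the summands indexed by a set $I$ are omitted, with the normalizations unchanged. Then
$$\widehat s\,(Q-Q^I)=(w_T-w_T^I)^\top\widehat G+(w_T^I-\widehat w)^\top(\widehat G-\widehat G^I).\tag{13}$$

**Dense case: mean and size.** We use the matrix Bernstein inequality (Tropp, 2012). Independent centered symmetric matrices $Z_i$ of order $p+1$, with $\|Z_i\|\le R$ and $\|\sum\mathbb EZ_i^2\|\le R'$, satisfy
$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge y\Big)\le2(p+1)\exp\{-y^2/(2R'+2Ry/3)\}.$$
For $\widehat H_t-H_h$, both $R$ and $R'$ are at most $Cp/(n_0h)=O(L^{-3})$. So w.o.p. $\|\widehat H_t-H_h\|\le CL\sqrt{p/(n_0h)}=o(1)$, and $0\preceq\gamma\widehat H_t\preceq\mathbf I$ for all $t$.

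Put $A_t=\mathbf I-\gamma\widehat H_t$ and $\bar w=H_h^{-1}e_1$. By (9), $\|\bar w-w^*\|=\widetilde O(h)$. Moreover,
$$w_t-\bar w=A_t(w_{t-1}-\bar w)-\gamma(\widehat H_t-H_h)\bar w.$$
Thus $\|w_T-\widehat w\|=\widetilde O(a)$ w.o.p., and (12) gives $Q=\widetilde O(a)$. By independence, $\mathbb Ew_T-\bar w=(\mathbf I-\gamma H_h)^T(\widehat w-\bar w)$, which is negligible. With (11), this gives $\mathbb EQ=B+\widetilde O(h)$.

Since $R'=o(1)$, we also have $\mathbb E\|A_tv\|^2\le\|v\|^2$ for fixed $v$. Hence $\mathbb EQ^2\le N^C$, and events of negligible probability contribute negligibly to $\mathbb EQ$.

**Dense case: deletions.** Put $v_t=A_{t+1}\cdots A_T\widehat G$. Telescoping gives
$$(w_T-w_T^I)^\top\widehat G=-\gamma\sum_{t=1}^Tv_t^\top(\widehat H_t-\widehat H_t^I)w_{t-1}^I.$$
For fixed $I$, the pair $(v_t,w^I_{t-1})$ is independent of batch $t$. For unit vectors $v,w$, Assumption 2 gives $\mathbb E\exp(|v^\top X||w^\top X|/M^2)\le2$. By Markov's inequality,
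$$\sum_{i\in I\cap\text{batch }t}|v_t^\top X_i|\,|X_i^\top w^I_{t-1}|\le M^2L^2|I|\,\|v_t\|\,\|w^I_{t-1}\|$$
except with probability $(2e^{-L^2})^{|I|}$. The same argument, with the intercept direction as one of the two vectors, handles the last term of (13). A union bound covers all $t$ and all nonempty $I$.

Deletion preserves $0\preceq\gamma\widehat H^I_t\preceq\mathbf I$. So w.o.p., simultaneously for all $I$, we have $\|w_t^I\|\le\|\widehat w\|+\gamma T$ and $\|v_t\|\le\|\widehat G\|=\widetilde O(\sqrt{p/N})$. Therefore, w.o.p.,
$$|Q-Q^I|=\widetilde O(d\,|I|)\quad\text{for all }I.\tag{14}$$

**Sparse case.** Consider all sets with $|I|\le N^{0.3}$, including the empty set. Deterministically, $\|\widehat H_t-\widehat H_t^I\|_{\max}=\widetilde O(|I|N^{-2/3})$. With (9) and (10), this gives $\|\widehat H_t^I-H\|_{\max}=\widetilde O(N^{-1/3})$ for all these sets, w.o.p.

While $\|w^I_{t-1}\|_1\le L$, the vector being thresholded is within $\zeta/2$, coordinatewise, of $w^*+(\mathbf I-\gamma H)(w^I_{t-1}-w^*)$. Hence
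$$\|w^I_t-w^*\|\le(1-c)\|w^I_{t-1}-w^*\|+2\sqrt s\,\zeta,$$
and $w_t^I-w^*$ has at most $s+4\|w^I_{t-1}-w^*\|^2/\zeta^2$ nonzero entries.

By induction, the errors remain $\widetilde O(N^{-1/4})$ and the supports have size at most $s_1=\widetilde O(N^{1/6})$. These bounds give $\|w_t^I\|_1\le C\sqrt s+o(1)\le L$, which closes the induction. At the last step, $\|w_T-w^*\|=\widetilde O(N^{-1/3})$. On this event, $Q$ is polynomially bounded, and (11) shows that its mean given the Hessian batches is $B+\widetilde O(h)$. By (12), $Q=\widetilde O(a)$ w.o.p.

The difference $w_t-w_t^I$ has at most $2s_1$ nonzero entries, and soft thresholding is 1-Lipschitz in each coordinate. So
$$\|w_t-w_t^I\|\le\big(1-c+2\gamma s_1\|\widehat H_t-H\|_{\max}\big)\|w_{t-1}-w^I_{t-1}\|+\widetilde O(\sqrt{s_1}\,|I|N^{-2/3}).$$
The factor in parentheses is below 1. Thus $\|w_T-w_T^I\|_1=\widetilde O(s_1|I|N^{-2/3})=\widetilde O(|I|N^{-1/2})$. Insert this into (13), with $\|\widehat G\|_\infty=\widetilde O(N^{-1/2})$ and $\|\widehat G-\widehat G^I\|_\infty\le M|I|/n_0$. We obtain (14) for $|I|\le N^{0.3}$.

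**Extension to all datasets.** Choose $\Lambda$ larger than twice all the logarithmic factors above. For arbitrary pilots, let $\overline Q$ be $Q$ clipped to $[-\Lambda a,\Lambda a]$. Let $\mathcal G$ be the set of datasets with $|\overline Q-\overline Q^I|\le\Lambda d|I|/2$ for every $I$. This set does not depend on the unknown law. For good pilots it has overwhelming probability, since in the sparse case clipping handles $|I|>N^{0.3}$.

Two datasets that differ exactly on $I$ have the same $\overline Q^I$. So $\overline Q$ is $\Lambda d$-Lipschitz on $\mathcal G$ in Hamming distance. Define $\widehat B(D)$ by clipping
$$\inf_{D'\in\mathcal G}\{\overline Q(D')+\Lambda d\cdot\operatorname{Ham}(D,D')\}$$
to $[-\Lambda a,\Lambda a]$, with $\widehat B=0$ if $\mathcal G$ is empty. This function is semialgebraic, hence measurable, and it has the required size and sensitivity. For good pilots it equals $Q$ w.o.p., so it has the required mean. ∎

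### B.3 Proof of Theorem 2

**Privacy.** Write $a_l,d_l$ for the constants of Lemma 2 at level $l$. Note that $J\le L$. If level 0 is dense, then $N\rho_1\ge p\vee(\sqrt p/\epsilon)$. If $J\ge1$, then
$$N\rho_1=q_1,\qquad2^{-J}q_1\ge N\rho_2\ge p\vee\frac p{\epsilon\sqrt{q_1}}.\tag{15}$$
So every dense level has $Nh_l\ge\Lambda^6p$, and Lemma 2 applies. In all cases, $\Lambda a_l\le2\Lambda^{-2}$ and $d_0\le N^{-1/2}+\Lambda^{-6}\epsilon$.

Since $q_1\le p\sqrt N$, we have $N^{-1/4}\le\sqrt{p/q_1}$. For $J\ge1$ and $l+l'\le J$, (15) then yields
$$a_ld_{l'}\le N^{-1/2}+2\sqrt{\frac{2^lp}{q_1}}\cdot\frac{2^{l'}\sqrt p}{\Lambda^6q_1}\le N^{-1/2}+2\Lambda^{-6}\epsilon.$$
The statistic $\widehat V$ is a signed sum of at most $4L^2$ products $\widehat B_l\widehat B'_{l'}$ with $l+l'\le J$. Each product has sensitivity at most $\Lambda^2\max(a_ld_{l'},a_{l'}d_l)$. Recall that $N^{-1/2}\le N^{-1/M}\epsilon$. It follows that $|c_j|\le L^{-7}$ and that $c_j$ has sensitivity at most $\epsilon L^{-7}$.

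On $[-L,L]$ we have $|L^j\mathrm{He}_j|\le L^6$. Thus (3) is positive there, and one record changes its normalized version by a factor $1+O(\epsilon/L)$. So $\Xi$ is $\epsilon$-DP given the pilots.

The mean $\overline W$ has sensitivity $\widetilde O(N^{-1})$ and receives Gaussian noise of standard deviation at least $L^{-2}N^{-1/2}$. Under Assumption 1, this release is $(\epsilon,\delta)$-DP. Each record enters only one release, and each release is private given the earlier ones. Hence the whole algorithm is $(\epsilon,\delta)$-DP.

**The remaining bias.** Condition on good pilots. Put $B_l=\mathbb E\widehat B_l$ for $l\le J$, and $B_{J+1}=B$. By Lemma 2, $B_l-B_{l-1}=\widetilde O(2^{-l}\rho_1)$. Thus $b:=B-B_0=\widetilde O(\rho_1)$, and
$$b^2-\mathbb E\widehat V=\sum_{\substack{1\le l,l'\le J+1\\l+l'>J}}(B_l-B_{l-1})(B_{l'}-B_{l'-1})=\widetilde O(2^{-J}\rho_1^2)=\widetilde O(\rho_1\rho_2).\tag{16}$$

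**Coverage.** Dropping the truncation and normalization in (3) changes the measure negligibly in total variation. Average the resulting signed density over the batches of Step 2, and put $x=\mathrm it$. The Fourier transform for $\Xi/L$ becomes $e^{-t^2/(2L^2)}\{1+\sum_j(\mathbb Ec_j)x^j\}$. For $|t|\le L^2$, independence and $B_0=\widetilde O(N^{-1/4})$ give
$$1+\sum_{j=1}^3(\mathbb Ec_j)x^j=e^{-B_0x}-\tfrac12(\mathbb E\widehat V)x^2+\widetilde O(N^{-1}).$$

The variable $S=(\widehat\beta_1+\overline W-\theta)/\widehat s$ is independent of $\Xi$, and $|W|=\widetilde O(1)$. A Taylor expansion of its log characteristic function gives, for $|t|\le L^2$,
$$\mathbb Ee^{xS}=e^{Bx-t^2/2}\big\{1+\tfrac12\nu x^2+\tfrac16\kappa_3x^3+\widetilde O(N^{-1})\big\},$$
where the third cumulant $\kappa_3$ is $\widetilde O(N^{-1/2})$.

Multiply these expressions and use (16). The terms $\rho_1^3$, $\rho_1^2N^{-1/4}$, $\rho_1N^{-1/2}$ and $N^{-1}$ are all at most $\rho_1\rho_2$. So the transform for $S+(Z+\Xi)/L$ is
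$$e^{-\iota^2t^2/2}\big\{1+bx+\tfrac12\nu x^2+\tfrac16\kappa_3x^3+\widetilde O(\rho_1\rho_2)\big\},\qquad\iota^2=1+2L^{-2}.$$
The range $|t|>L^2$ contributes negligibly, because the two noises supply the factor $e^{-t^2/L^2}$.

By Fourier inversion, the signed density approximating the law of $(\widetilde\theta-\theta)/\widetilde s$ is uniformly within $\widetilde O(\rho_1\rho_2)$ of
$$\varphi(y)\Big\{1+\frac b\iota\mathrm{He}_1(y)+\frac{\nu}{2\iota^2}\mathrm{He}_2(y)+\frac{\kappa_3}{6\iota^3}\mathrm{He}_3(y)\Big\}.\tag{17}$$
Hence (17) gives the probability of every Borel subset of $[-L,L]$ up to $\widetilde O(\rho_1\rho_2)$. Applying this to $[-L,L]$ itself bounds the outside probability by the same order.

On a half-line, the three corrections in (17) contribute $\widetilde O(\rho_1)$. On a symmetric interval, the odd corrections vanish. The remaining correction is $\nu$ times a bounded deterministic number. By Lemma 1, it integrates to $\widetilde O(N^{-1})$ over good pilots. Bad pilots have negligible probability, so both coverage bounds follow.

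**Length.** For good pilots, $\widetilde s=(1+o(1))\sigma/\sqrt N$, $\ \mathbb ES^2=1+o(1)$, and $\mathbb E|Z+\Xi|=O(1)$. Because the pilots are clipped, bad pilots contribute negligibly to both expectations in the theorem. ∎
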